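# Capacity Allocation to Sales Agents: An Approximation Scheme for One Route without Revisits, and Hardness Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sea cargo model of Caliskan Demirag and Swann, a carrier gives each sales agent an aggregate capacity limit, and the agent uses it in his own interest. We study how closely the best limits can be approximated in polynomial time. Our main result is a deterministic polynomial-time approximation scheme (PTAS) for revenue-maximizing agents on a single route that visits each port once. It allows arbitrary prices and demands and never exceeds the ship capacity. On such a route, the same revenue guarantee holds for arbitrary booking priorities if the ship may be overbooked by any fixed positive fraction. We also show that the revenue-maximizing case is strongly NP-hard on such a route. Unless P = NP, it has no PTAS once ports may be visited twice or a second route is added. With many routes and $n$ ports, it is NP-hard to approximate within $n^{1/3-\epsilon}$.

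## 1 Introduction

### 1.1 Motivation

A firm that delegates booking to local agents often controls how much each agent sells, but not what he sells. Caliskan Demirag and Swann [4] introduced the *Capacity Allocation Problem (CAP)* to describe this situation in liner shipping. The agent at each port receives one limit per route and fills it with the cargo that pays him best. Headquarters chooses the limits so that the resulting bookings fit on the ships and earn as much as possible.

In [4], the multiple-route problem is reported to be NP-hard and is treated with heuristics. The single-route problem, *SCAP*, is formulated as a mixed integer program, and its complexity is left open. This leaves a basic question: when can headquarters efficiently compute limits that are provably close to optimal?

We answer this question for agents who maximize their own revenue. A route is *simple* if it visits no port twice. The negative entries below assume P ≠ NP.

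| Network | Result |
|---|---|
| One simple route | PTAS, but no fully polynomial scheme |
| One route, at most two visits per port | No PTAS |
| Two simple routes | No PTAS |
| Many simple routes, $n$ ports | No $n^{1/3-\epsilon}$-approximation |

The main contribution is the PTAS. Its difficulty is that one limit commits the carrier to a whole bundle of shipments. The bundle may fill the ship near its origin and leave a small load on many distant legs. Large loads call for dynamic programming, but the small loads of many agents add up to a profile that is too detailed to store.

### 1.2 Literature Review

We know of no earlier approximation scheme for SCAP. The closest algorithmic work concerns *Unsplittable Flow on a Path (UFP)*, where each task places a constant load on an interval. Grandoni, Mömke and Wiese [6] gave a PTAS for UFP. That theorem does not cover SCAP, where loads decrease along the route and each agent has mutually exclusive alternatives. Adding general exclusive alternatives, called bags, makes UFP APX-hard [9]. Our alternatives are tractable because they share an origin.

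We use several known ideas. Creating slack in order to remove capacity augmentation appears in [5, 7]. The use of a one-player game with random moves, solved by dynamic programming, follows [6]. Replacing small sizes by coarse random sizes with the same mean is familiar from stochastic knapsack problems [2]. We also use rounding with alteration [3] and pessimistic estimators [8]. The main new ingredient is Lemma 2. It shows that, at most points of a solution, the location of all future revenue can be described accurately with $O_\epsilon(\log n)$ bits.

Section 2 states the models. Section 3 presents the approximation scheme and the hardness results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Models

A network has $n$ ports and one or more cyclic routes, each with an integer ship capacity. Each origin-destination (O-D) pair has an integer demand and a positive integer price. It may use any route that visits both of its ports. If a route visits the origin more than once, the cargo boards at the last visit before its destination.

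Each agent receives an integer limit on each of his routes. Under the *total revenue incentive*, he books cargo from his port to maximize revenue within these limits. We assume this incentive unless stated otherwise.

- **CAP** asks for limits that maximize total revenue, subject to the ship capacity on every leg. If an agent has several optimal responses, headquarters may choose among them.
- **SCAP** is the single-route problem. As in [4], each agent books in the order of a fixed *priority list*. Under the total revenue incentive, prices are nonincreasing along the list. Other incentives, such as revenue per leg, give other lists.

Consider one simple route $1,2,\dots,n,1$ with capacity $C$. Leg $i$ leaves port $i$, and we call it the *home leg* of agent $i$. We may assume that no limit exceeds the agent's total demand. A limit $a$ then produces a revenue $R_i(a)$ and a load $\ell_i(a,j)$ on each leg $j$, with $\ell_i(a,i)=a$. The load is nondecreasing in $a$, and it is

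$$\text{nonincreasing along } j=i,i+1,\dots,n,1,\dots,i-1. \tag{1}$$

Under the total revenue incentive, $R_i$ is concave.

More generally, agent $i$ may have a finite *menu* of options $(R,\ell)$, where $R\ge0$ and $\ell\ge0$ satisfies (1). A *selection* takes at most one option per agent. We write $\ell_i(j)$ for the load of the option selected for agent $i$. Let $\mathrm{OPT}(C)$ be the largest revenue of a selection with all leg loads at most $C$.

**Lemma 1.** *On one simple route, if the home leg of every selected agent has load at most $C'$, then so does every leg.*

*Proof.* Given a leg $j$, let $h$ be the first selected port found by going backward from port $j$, allowing $h=j$. By (1), $\ell_i(j)\le\ell_i(h)$ for every selected agent $i$. ∎

## 3 Solution Approaches

### 3.1 Special Case: One Simple Route

**Theorem 1.** *Consider SCAP on a simple route under the total revenue incentive. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds feasible limits with revenue at least $(1-\epsilon)\mathrm{OPT}(C)$. Prices, demands and capacity may be given in binary.*

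Theorem 1 follows from two results. The first does not depend on the incentive.

**Theorem 2.** *Consider one simple route, with either explicit menus or arbitrary priority lists. For $\epsilon,\delta\in(0,1)$, a deterministic algorithm finds a selection with revenue at least $(1-\epsilon)\mathrm{OPT}(C)$ and all loads at most $(1+\delta)C$. Its running time is $(n/(\epsilon\delta))^{O(\epsilon^{-3}\delta^{-6})}$ times a polynomial in the input length.*

The second shows that a small part of the ship can be kept empty at little cost, however many ports there are.

**Theorem 3.** *Consider SCAP on a simple route under the total revenue incentive. Let $1/\epsilon\ge2$ be an integer, and put*

$$\kappa=\frac{4}{\epsilon^2},\qquad \delta=\frac{1}{(\kappa+2)(1+1/\epsilon)^{\kappa}}.$$

*If $C\ge1/\delta$, then $\mathrm{OPT}((1-\delta)C)\ge(1-3\epsilon)\mathrm{OPT}(C)$.*

### 3.2 The Approximation Scheme

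The algorithm for Theorem 2 has the following steps.

1. Divide the target revenue into $T$ equal units, called *slots*. A selected agent occupies one slot per unit of his revenue.
2. Guess a coarse bound on the cargo that passes port 1, so that the agents can be treated in the order $1,\dots,n$.
3. Form a Markov decision process that selects agents in this order. It records their loads on future slots after unbiased random rounding to a coarse grid.
4. Solve the process by backward induction, and follow an optimal policy with deterministically chosen rounding outcomes.
5. Remove the agents for whom the rounding error is too large.

Unbiased rounding alone does not control the error. A policy could observe where the recorded load happens to be too low and collect its revenue there. We therefore require it to make a *promise* before each rounding. A promise is a function $b$, and it states that slot $s$ will not be occupied before port $b(s)$. The current agent's load on leg $b(s)$ is charged to slot $s$. The rounding error of each slot is then a martingale under every policy.

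Promises are part of the state, so there must be only polynomially many. They must also be accurate, or the charges will be too high. An accurate promise has about $\log T$ steps, and naming a port for each step would give quasi-polynomially many states. The next lemma removes this loss. In its application, $\pi(s)$ is the port that occupies slot $s$ in an optimal solution.

**Lemma 2.** *Let $n$, $T$ and $1/\rho$ be integers, each at least 2. In time $(nT)^{O(\rho^{-3})}$ one can list a family $\mathcal B$ of nondecreasing functions $\{0,\dots,T-1\}\to\{1,\dots,n\}$ with the following property. For every nondecreasing function $\pi$ between these sets, there are nondecreasing functions $b_0\le b_1\le\dots\le b_{T-1}$ between them such that:*

*(i) $b_t(s)\ge\pi(t)$ for all $s$, and $b_t(s)\le\pi(s)$ for $s\ge t$;*

*(ii) for every $s>t$, some slot $s'\ge s-1-\rho(s-t)$ satisfies $b_t(s)\ge\pi(s')$;*

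*(iii) $b_t\in\mathcal B$ for all but at most $\rho T$ values of $t$.*

### 3.3 Further Analysis of CAP

Theorems 4–6 concern the total revenue incentive. The first settles the complexity of SCAP.

**Theorem 4.** *SCAP is strongly NP-hard, even on a simple route. It has no fully polynomial-time approximation scheme unless P = NP.*

Neither restriction on the network in Theorem 1 can be dropped.

**Theorem 5.** *Unless P = NP, CAP has no PTAS on (a) one route that visits each port at most twice, or (b) two simple routes. This holds with unit capacities and unit demands.*

**Theorem 6.** *For every $\epsilon\in(0,1/3)$, CAP has no polynomial-time $n^{1/3-\epsilon}$-approximation unless P = NP, even if all routes are simple.*

The overbooking in Theorem 2 is also needed at that level of generality.

**Remark 1.** *With arbitrary priority lists and no overbooking, SCAP on a simple route has no polynomial-time $n^{1-\epsilon}$-approximation for any $\epsilon\in(0,1)$, unless P = NP.*

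## 4 Conclusions

For revenue-maximizing agents on one simple route, the best capacity limits can be approximated to any fixed accuracy in polynomial time. Unless P = NP, this fails when ports may be visited twice or a second route is added.

The scheme is a theoretical result, since its exponent grows very quickly with $1/\epsilon$. We have not determined whether the revenue-per-leg incentive admits a PTAS without overbooking. We also leave open the exact complexity of the centralized single-route problem raised in [4].

## 5 Appendix

### 5.1 Construction of the Promises

**Proof (Lemma 2).** Put $K=4/\rho$. Let $H$ be the least integer with $2^H>\max(n,T)$, and let $G$ be the least integer with $2^G\ge T$. Thus $G\le H$ and $2^G<2T$. Extend $\pi$ by $\pi(s)=\pi(T-1)$ for $s\ge T$.

Write ports with $H$ bits, and let $\mathrm{lcp}(x,y)$ be the length of the longest common prefix of $x$ and $y$. For $x\le y\le z$,

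$$\mathrm{lcp}(x,z)=\min\{\mathrm{lcp}(x,y),\mathrm{lcp}(y,z)\}. \tag{2}$$

For $0\le h\le G$ and $q\ge0$, *cell* $(h,q)$ is the set $\{q2^h,\dots,(q+1)2^h-1\}$. We call $h$ its level. Put

$$d_h(q)=\mathrm{lcp}\big(\pi(q2^h),\pi((q+1)2^h)\big).$$

If these two ports are equal, the *word* of the cell is their binary expansion. Otherwise it is their common prefix followed by a 1. Padding the word with zeros to $H$ bits gives a port $m_{h,q}$ with

$$\pi(q2^h)\le m_{h,q}\le\pi((q+1)2^h). \tag{3}$$

Let $q_h(t)=\lfloor t/2^h\rfloor$. Cell $(h,q)$ is *active at $t$* if $q_h(t)\le q<q_h(t)+K$. Define

$$b_t(s)=\max\Big(\{\pi(t)\}\cup\{m_{h,q}:(h,q)\text{ active at }t,\ (q+1)2^h\le s\}\Big).$$

This function is nondecreasing, and (3) gives (i). If a cell is active at $t$ but not at $t'>t$, then $(q+1)2^h\le t'$, so $m_{h,q}\le\pi(t')$. Hence $b_t\le b_{t'}$.

*Accuracy.* Given $s>t$, take the least $h$ with $q_h(s)-q_h(t)\le K$. It exists because $h=G$ qualifies. If $h\ge1$, minimality gives $s-t>K2^{h-1}\ge2^h$. So in every case $q_h(s)>q_h(t)$, and the cell with $q=q_h(s)-1$ is active at $t$. By (3), $b_t(s)\ge\pi(s')$ for $s'=q2^h$. If $h=0$, then $s'=s-1$. Otherwise $s'>s-2^{h+1}>s-\rho(s-t)$. This proves (ii).

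*A variation bound.* We claim that

$$\sum_{h=0}^{G}2^h\sum_{q\ge0}|d_h(q+1)-d_h(q)|\le8TH. \tag{4}$$

For $1\le k\le H$, call $s$ a *$k$-break* if $\mathrm{lcp}(\pi(s),\pi(s+1))<k$. By (2), $d_h(q)<k$ exactly when cell $(h,q)$ contains a $k$-break. Thus $|d_h(q+1)-d_h(q)|$ counts the values $k$ for which exactly one of the two cells contains a $k$-break.

Fix $k$. In such a pair of cells, the one without a break lies in a maximal run of consecutive non-breaks. It is the first or last cell of its level contained in that run. A finite run of length $L$ therefore contributes at most $\sum_{2^h\le L}2\cdot2^h\le4L$. The finite runs have total length at most $T$. The one infinite run contributes at most $\sum_{h\le G}2^h<4T$. Summing over $k$ proves (4).

*Description length.* Form the binary tree of all prefixes of $\pi(t)$ and of the words of the cells active at $t$. Let $N(t)$ be its number of nodes. The prefixes of $\pi(t)$ account for $H+1$ nodes.

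Fix a level $h$, and let $D$ be the least value of $d_h$ on its $K$ active cells. By (2) and (3), their words agree with $\pi(t)$ in the first $D$ bits. The word of cell $(h,q)$ thus adds at most $1+d_h(q)-D\le1+v_h(t)$ nodes, where

$$v_h(t)=\sum_{r=0}^{K-2}\big|d_h(q_h(t)+r+1)-d_h(q_h(t)+r)\big|.$$

Each difference at level $h$ appears in $v_h(t)$ for at most $K2^h$ values of $t$. By (4),

$$\frac1T\sum_{t<T}N(t)\le H+1+K(G+1)+8K^2H\le10K^2H.$$

Hence $N(t)\le B:=10K^2H/\rho$ for all but at most $\rho T$ values of $t$.

*Enumeration.* A nondecreasing function is determined by its range and its set of jump points. The jump points of $b_t$ lie among at most $K(G+1)$ numbers that depend only on $t$. If $N(t)\le B$, its range is specified by a binary tree with at most $B$ nodes, some of them marked. Such a tree can be encoded in preorder with three bits per node.

Let $\mathcal B$ consist of all valid functions obtained from a slot $t$, a subset of its possible jump points, and such a tree. There are at most $T2^{K(G+1)}8^B=(nT)^{O(\rho^{-3})}$ choices. They can be listed without knowing $\pi$. This proves (iii). ∎

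### 5.2 The Decision Process and Proof of Theorem 2

**Preparation.** Scale the loads so that $C=1$, and put

$$\eta=1/\lceil5/\delta\rceil,\qquad \rho=1/\lceil10/(\epsilon\eta^2)\rceil.$$

Delete every option whose load on its home leg exceeds 1. Let $R_{\max}$ be the largest remaining revenue. We may assume that it exists and is positive, since otherwise the empty selection is optimal. Then $R_{\max}\le\mathrm{OPT}\le nR_{\max}$.

Put $u=\rho R_{\max}/(2n)$. The *value* of an option is $\lfloor R/u\rfloor$, and we discard options of value zero. For priority lists, we keep only the smallest limit of each value, which also has the smallest loads. This gives explicit menus with at most $2n/\rho$ options each.

An optimal selection now yields a feasible *reference selection* whose total value $T$ satisfies

$$uT\ge\mathrm{OPT}-nu\ge(1-\rho/2)\mathrm{OPT},\qquad n/\rho\le T\le2n^2/\rho. \tag{5}$$

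For any selection, let $W(j)=\sum_{i>j}\ell_i(j)$. This is the load on leg $j$ of cargo that has passed through port 1. By (1), it is nonincreasing in $j$. Let $W^*$ be this function for the reference selection, and let $g$ be $W^*$ rounded up to multiples of $\eta$.

The algorithm tries every $T$ in the range (5) and every nonincreasing $g:\{1,\dots,n\}\to\{0,\eta,\dots,1\}$. There are at most $(n+1)^{1/\eta}$ such functions. Let $J$ contain the first leg of each maximal interval on which $g$ is constant, so $|J|\le1+1/\eta$. Let $\mathcal B$ be the family in Lemma 2.

**States.** A state consists of:

- the last selected port $i$, initially 0;
- the first available slot $t$, initially 0;
- a promise $b$, initially the constant 1 and afterward a member of $\mathcal B$;
- for each $e\in J$, a counter $w_e\le g(e)+\eta$, which is a multiple of $\eta/n$ and is initially 0;
- a nonincreasing recorded load $\sigma:\{t,\dots,T-1\}\to\{0,\rho,\dots,2\}$, initially 0.

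**Actions.** The process may stop. Otherwise it chooses a port $j>i$, an option $(R,\ell)$ of agent $j$, a block $I$ of consecutive available slots, and a promise $b'\in\mathcal B$. The size of $I$ equals the value of the option. We require:

- **(A1)** $b(s)\le j$ for all $s\in I$.
- **(A2)** $b'(s)\ge\max\{b(s),j\}$ for all $s$.
- **(A3)** The counters stay within their bounds when $\ell(e)$, rounded up to a multiple of $\eta/n$, is added to $w_e$ for each $e\in J$ with $e<j$.

A slot $s\in I$ earns a reward of one if

$$g(j)+\sigma(s)+\ell(j)\le1+3\eta. \tag{6}$$

**Transitions.** The last port becomes $j$, the promise becomes $b'$, and the counters are updated as in (A3). Only the slots after $I$ remain available. Draw a fresh uniform $U\in[0,1)$, and for these slots set

$$c(s)=\ell(b'(s)),\qquad \tilde c(s)=\rho\lfloor c(s)/\rho+U\rfloor,\qquad \sigma'(s)=\min\{2,\sigma(s)+\tilde c(s)\}.$$

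We call $c(s)$ the *charge* to slot $s$. It is nonincreasing in $s$ by (1) and (A2), and so are $\tilde c$ and $\sigma'$. Moreover,

$$0\le\tilde c(s)\le1,\qquad \mathbb E\,\tilde c(s)=c(s),\qquad \mathrm{Var}\,\tilde c(s)\le\rho c(s). \tag{7}$$

The last bound holds because the variance is $\rho^2f(1-f)$, where $f$ is the fractional part of $c(s)/\rho$.

For each $t$ there are at most $(T+1)^{2/\rho}$ recorded loads. The process therefore has $(n/\rho)^{O(\rho^{-3})}$ states. It lasts at most $n$ steps, and each action has at most $T+1$ outcomes with rational probabilities. Backward induction computes the optimal expected remaining reward $\mathrm{Val}$ of every state exactly, within the stated running time. Write $\mathrm{Val}_0$ for that of the initial state.

**Lemma 3.** *For the $T$ and $g$ of the reference selection, $\mathrm{Val}_0\ge(1-6\rho/\eta^2)T$.*

*Proof.* Give the reference agents consecutive blocks in port order, and let $\pi(s)$ be the agent who occupies slot $s$. Take the functions $b_t$ from Lemma 2, and call $t$ *good* if $b_t\in\mathcal B$.

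Keep each agent $i$ whose block contains a good slot, and fix one such slot $t_i$. Consider the policy that selects the kept agents with their reference options and blocks, and with promises $b_{t_i}$. Lemma 2 gives (A1) and (A2). Condition (A3) holds because $W^*\le g$ and rounding adds at most $\eta$ to each counter.

The excess charge to slot $s$ is

$$\Delta(s)=\sum_{\text{kept }i<\pi(s)}\big[\ell_i(b_{t_i}(s))-\ell_i(\pi(s))\big].$$

Every term is nonnegative. We show that $\sum_s\Delta(s)\le3\rho T$.

Fix a kept agent $i$, and write $t=t_i$. For $0\le y<\ell_i(i)$, let $e(y)$ be the last leg in $\{i,\dots,n\}$ on which his load exceeds $y$. The slots $s\ge t$ with $\pi(s)\le e(y)$ form an interval $\{t,\dots,t+L(y)-1\}$. His term in $\Delta(s)$ is the measure of the set of $y$ with

$$b_t(s)\le e(y)<\pi(s). \tag{8}$$

If (8) holds, then $s-t\ge L(y)$. Lemma 2(ii) also gives $s-1-\rho(s-t)\le t+L(y)-1$, so $s-t\le(1+2\rho)L(y)$. Thus, for each $y$, at most $2\rho L(y)+1$ slots satisfy (8). Integrating over $y$, agent $i$ contributes at most

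$$2\rho\sum_{s\ge t}\ell_i(\pi(s))+1$$

to $\sum_s\Delta(s)$. The reference selection is feasible, so summing over $i$ gives at most $2\rho T+n$. By (5), this is at most $3\rho T$.

Now let $s$ be good with $\Delta(s)\le\eta$. Its agent $j=\pi(s)$ is kept. The total charge to $s$ is at most

$$1-W^*(j)-\ell_j(j)+\eta\le2.$$

Under our policy the rounded charges to $s$ are independent, with total variance at most $2\rho$ by (7). By Chebyshev's inequality, their sum exceeds its mean by more than $\eta$ with probability at most $2\rho/\eta^2$. Otherwise (6) holds, because $g(j)\le W^*(j)+\eta$. The expected reward is therefore at least

$$T-\rho T-3\rho T/\eta-2\rho T/\eta^2\ge(1-6\rho/\eta^2)T. \qquad ∎$$

**Lemma 4.** *For any $T$ and $g$, the solved process deterministically yields a selection with loads at most $1+5\eta$ and total value at least $\mathrm{Val}_0-3\rho T/\eta^2$.*

*Proof.* Say that a step *counts for* slot $s$ if $s$ lies after its block and $\sigma(s)<2$ before the step. Summing over the steps so far that count for $s$, let

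$$X(s)=\sum\big(c(s)-\tilde c(s)\big),\qquad Y(s)=\sum\tilde c(s).$$

While $s$ is available, $\sigma(s)=\min\{2,Y(s)\}$. By (7), $Y(s)\le3$ at all times. Define

$$\Phi=\text{reward so far}+\mathrm{Val}(\text{current state})-\eta^{-2}\sum_s\big(X(s)^2-\rho Y(s)\big).$$

Initially $\Phi=\mathrm{Val}_0$. Under an optimal action, the sum of the first two terms is unchanged in expectation. By (7), no quantity $X(s)^2-\rho Y(s)$ increases in expectation. Hence some outcome does not decrease $\Phi$. At each step, take an optimal action and such an outcome, found by inspecting all outcomes. When the process stops,

$$\text{reward}-\eta^{-2}\sum_sX(s)^2\ge\mathrm{Val}_0-3\rho T/\eta^2. \tag{9}$$

Call a slot *sound* if it earned a reward and $X(s)\le\eta$. The number of sound slots is at least the left side of (9).

Let $s$ be a sound slot in the block of agent $j$. When $j$ was selected, (6) gave $\sigma(s)<2$. So every earlier step counted for $s$, and $\sigma(s)=Y(s)$. By (A1) and (A2), the promise $b$ made with each earlier agent $i$ satisfies $i\le b(s)\le j$. His charge to $s$ was therefore at least $\ell_i(j)$. It follows that

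$$\sum_{i<j}\ell_i(j)\le Y(s)+X(s)\le\sigma(s)+\eta.$$

Let $e$ be the last element of $J$ with $e\le j$. By (A3), the final selection has $W(j)\le W(e)\le w_e\le g(j)+\eta$. Together with (6), these bounds show that leg $j$ has load at most $1+5\eta$.

Keep only the agents whose blocks contain a sound slot. Their total value is at least the number of sound slots, and Lemma 1 bounds all their loads. ∎

**Proof (Theorem 2).** Return the best selection given by Lemma 4 over all $T$ and $g$. Its loads are at most $1+5\eta\le1+\delta$. By Lemma 3 and (5), its revenue is at least

$$(1-9\rho/\eta^2)\,uT\ge(1-10\rho/\eta^2)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}. \qquad ∎$$

### 5.3 Proofs of Theorems 3 and 1

**Proof (Theorem 3).** Start with optimal limits $a_i$ and make three changes.

1. Reduce each limit to $a_i'=\lceil(1-\epsilon)a_i\rceil$.
2. Cancel each agent's limit independently with probability $\epsilon$.
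3. Simultaneously cancel the limits of all agents whose home legs still have load above $(1-\delta)C$.

By Lemma 1, all final loads are at most $(1-\delta)C$. By concavity, $R_i(a_i')\ge(1-\epsilon)R_i(a_i)$. We show that any fixed leg has load above $(1-\delta)C$ after step 2 with probability at most $\epsilon$. Each agent then survives with probability at least $1-2\epsilon$, and the theorem follows by taking expectations.

Renumber the ports cyclically so that the fixed leg is leg $n$, and put $x_i=\ell_i(a_i',n)$. Then $\sum_ix_i\le C$, and we may assume that $\sum_ix_i>(1-\delta)C$. By (1) and the original capacity constraint on leg $i$,

$$\sum_{h\le i}x_h\le\sum_{h<i}\ell_h(a_h,i)+a_i'\le C-a_i+a_i'\le C-\epsilon x_i+1.$$

Since $\delta C\ge1$, this gives

$$\epsilon x_i<2\delta C+\sum_{h>i}x_h. \tag{10}$$

We claim that $\sum_i\min\{x_i,\delta C\}\ge\kappa\delta C$. Suppose not. Then fewer than $\kappa$ of the $x_i$ exceed $\delta C$. Call these terms large. The others sum to less than $\kappa\delta C$. Let $M_r$ be $(\kappa+2)\delta C$ plus the sum of the last $r$ large terms. By (10), $M_{r+1}\le(1+1/\epsilon)M_r$. Hence

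$$2\delta C+\sum_ix_i\le(\kappa+2)(1+1/\epsilon)^\kappa\delta C=C,$$

which contradicts our assumption and proves the claim.

Let $Z$ be the sum of $\min\{x_i,\delta C\}$ over the agents cancelled in step 2. Its mean $\mu$ is at least $4\delta C/\epsilon$, and its variance is at most $\delta C\mu$. Therefore

$$\Pr[Z<\delta C]\le\Pr[|Z-\mu|\ge\mu/2]\le4\delta C/\mu\le\epsilon.$$

When $Z\ge\delta C$, the remaining load is at most $(1-\delta)C$. ∎

**Proof (Theorem 1).** Take $\epsilon$ and $\delta$ as in Theorem 3.

If $C\ge1/\delta$, apply Theorem 2 with capacity $(1-\delta)C$. The loads are at most $(1-\delta^2)C$, and the revenue is at least $(1-4\epsilon)\mathrm{OPT}(C)$.

If $C<1/\delta$, apply Theorem 2 with capacity $C$. The loads are integers below $C+1$, so they are at most $C$.

Rescaling $\epsilon$ completes the proof. ∎

### 5.4 Proofs of the Hardness Results

All reductions start from the independent set problem in a graph $(V,E)$ with $m$ vertices. Let $\alpha$ be its independence number, and let $e(S)$ be the number of edges inside $S\subseteq V$.

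**Proof (Theorem 4).** Let $V=\mathbb Z_m$, with adjacency matrix $A$. We ask whether $\alpha\ge k$, where $5\le k\le m$. The route is $x_0,y_0,\dots,x_{m-1},y_{m-1}$. Put

$$C=3m(k-1)+1,\qquad P=m^2C+1,$$

$$\lambda_i(d)=2m-d+A_{i,i+d}\quad(1\le d<m),\qquad\lambda_i(m)=0.$$

Each $\lambda_i$ is nonincreasing, and $m\le\lambda_i(d)\le2m$ for $d<m$. For $1\le d<m$, the pair $(x_i,y_{i+d})$ has demand $\lambda_i(d)-\lambda_i(d+1)$ and price $P+d$. The pair $(x_i,y_i)$ has demand $C$ and price $P$. There is no other demand. Each agent thus books his longest trips first.

Let $a_i$ be the limit of agent $x_i$, and call him *full* if $a_i\ge\lambda_i(1)$. A full agent places load $\lambda_i(d)$ on the home leg of $x_{i+d}$. Two full agents $x_i$ and $x_j$ therefore place a combined load of $3m+2A_{ij}$ on each other's home legs. Any other agent $x_i$ places at least $\min\{a_i,m\}\ge a_i/2$ on the home leg of every $x_j$.

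In a feasible solution, let $S$ index the full agents, let $s=|S|$, and let $Z$ be the sum of the other limits. Then $Z\le2C$. Summing the home-leg constraints over $S$ shows that the number $N$ of booked containers satisfies

$$N\le F(s)-2e(S)+(1-s/2)Z,\qquad F(s)=sC-3m\binom s2.$$

Since $F(s)-F(s-1)=3m(k-s)+1$, the unique maximum of $F$ is $F(k)=k(C+1)/2>2C$. If $s\le1$, then $N\le2C$. Hence $N\ge F(k)$ forces $s=k$ and $e(S)=0$.

Conversely, let $S$ be independent with $|S|=k$. For $j\in S$, give $x_j$ the limit

$$a_j=C-\sum_{i\in S\setminus\{j\}}\lambda_i\big((j-i)\bmod m\big)\ge m(k-1)+1,$$

and give all other agents zero. The agents in $S$ are full, and their home legs have load $C$. By Lemma 1 the limits are feasible, and $N=F(k)$.

In every feasible solution $N\le mC$, so the revenue lies in $[PN,\,PN+m^2C]$. Revenue at least $PF(k)$ is therefore attainable exactly when $\alpha\ge k$. All data and revenues are integers bounded by a polynomial in $m$. This proves both assertions. ∎

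**Proof (Theorem 5).** Maximum independent set in cubic graphs has no PTAS unless P = NP [1]. Given a cubic graph, form these sequences of ports:

- for a vertex $v$ with edges $e_1,e_2,e_3$, the sequence $o_v,u_{v,e_1},z_{v,e_1},u_{v,e_2},z_{v,e_2},u_{v,e_3},z_{v,e_3}$;
- for an edge $e=vw$, the sequence $u_{v,e},u_{w,e},z_e$.

The O-D pairs are $(o_v,z_{v,e_3})$ with price 7, $(u_{v,e},z_{v,e})$ with price 2, and $(u_{v,e},z_e)$ with price 1. Their demands and all capacities are 1.

(a) Concatenate all sequences into one route. In a feasible solution, let $S$ be the set of vertices whose price-7 container is booked. If $v\in S$, agent $u_{v,e}$ cannot book his price-2 container, so he does not book his price-1 container either. Each edge yields at most one price-1 container, because both use the leg into $z_e$. The revenue is thus at most

$$6m+|E|+|S|-e(S). \tag{11}$$

For independent $S$, this bound is attained. Book the price-7 containers in $S$, the price-2 containers outside $S$, and one price-1 container per edge from an endpoint outside $S$.

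(b) Let route 1 be the concatenation of the vertex sequences. Let route 2 be the concatenation of the edge sequences, followed by all ports $z_{v,e}$. Both routes are simple. The bookings above are again induced by the corresponding limits.

A price-2 container may now use route 2. All such containers share the leg leaving the last edge sequence, so at most one does. An agent who books his price-1 container also books his price-2 container, since he would otherwise exchange them. That price-2 container must use route 1, because the leg leaving his port on route 2 is full. Hence the revenue exceeds (11) by at most 2.

In both cases, deleting an endpoint of each edge inside $S$ leaves an independent set of size at least $|S|-e(S)$. A cubic graph has $\alpha\ge m/4$, so $6m+|E|\le30\alpha$. A $(1-\epsilon)$-approximate solution therefore yields an independent set of size at least $(1-31\epsilon)\alpha-2$. Solving small graphs by enumeration gives a PTAS for cubic graphs. ∎

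The last two proofs use Zuckerman's theorem [10]: for every $\gamma>0$, it is NP-hard to approximate maximum independent set within $m^{1-\gamma}$.

**Proof (Theorem 6).** Let $V=\mathbb Z_m$ and $M=\lceil m^{4/3}\rceil$. Create ports $u_v,y_v,z_v$ for $v\in\mathbb Z_m$, so $n=3m$. The main route has capacity $M$ and visits

$$u_0,y_0,\dots,u_{m-1},y_{m-1},z_0,\dots,z_{m-1}.$$

Each edge $vw$ has its own route $u_v,u_w,z_{v+w}$, with capacity 1.

Each pair $(u_v,y_v)$ has demand $M$ and price 1. For each edge $vw$, the pairs $(u_v,z_{v+w})$ and $(u_w,z_{v+w})$ have demand 1 and price 2. These two pairs can use only the route of that edge and the main route.

For each $v$ in a maximum independent set, give agent $u_v$ limit $M$ on the main route and limit 1 on each of his other routes. His unique optimal response books all his demand, with the price-2 containers on the edge routes. This is feasible, so the optimal revenue is at least $M\alpha$.

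In any feasible solution, let $S$ index the agents who book some price-1 cargo. The revenue is at most $M|S|+2m^2$. Each agent in $S$ books all his price-2 cargo, since otherwise he would make an exchange on the main route. For each edge inside $S$, at least one of its two containers must use the main route, and hence the leg from $y_{m-1}$ to $z_0$. Thus $e(S)\le M$. By Turán's bound, which the minimum-degree greedy algorithm attains, we can find an independent set in a nonempty $S$ of size at least

$$\frac{|S|^2}{|S|+2e(S)}\ge\frac{|S|^2}{3M}.$$

Suppose that CAP has an $n^{1/3-\epsilon}$-approximation. If $\alpha\ge m^{1-\epsilon/2}$, it returns revenue $\Omega(m^{2+\epsilon/2})$. Then $|S|=\Omega(m^{2/3+\epsilon/2})$, and we find an independent set of size $\Omega(m^{\epsilon})$. If $\alpha<m^{1-\epsilon/2}$, a single vertex suffices. For large $m$, the better of these two sets is an $m^{1-\epsilon/2}$-approximation, so P = NP. ∎

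**Proof (Remark 1).** Let $V=\{1,\dots,m\}$, and use the route $x_1,y_1,z_1,\dots,x_m,y_m,z_m$. Put $s_j=(m+1)^{m-j}$ and $C=(m+1)^m+1$. The priority list of agent $x_i$ has three parts.

1. He first books cargo to the ports $y_j$ with $j>i$. The demands are chosen so that its load on the home leg of $x_j$ is $(m+1)s_j$ if $ij\in E$, and $s_j$ otherwise. These loads are nonincreasing in $j$ and at most $s_i$.
2. He next books cargo to $y_i$, bringing his total to $C-ms_i-1\ge s_i$.
3. He finally books one container to $z_i$.

The final container has price $mC$, and all other prices are 1.

Agent $x_j$ can complete his list only if the other agents place at most $ms_j$ on his home leg. The agents who complete their lists therefore form an independent set. Conversely, by Lemma 1, the agents of any independent set can all complete their lists when the others receive zero. So the optimal revenue is at least $mC\alpha$, while a solution with $k$ completed lists earns at most $mC(k+1)$. An $r$-approximation thus gives an independent set of size $\max\{k,1\}\ge\alpha/(2r)$. Since $n=3m$, Zuckerman's theorem proves the claim. ∎
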